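# Cooperative Output Regulation Without an Exosystem Model: Agent-Wise Learning of Singular Spectra

Claude

*Autonomous unpublished manuscript*

***Abstract*** — We study cooperative output regulation of heterogeneous linear agents over a fixed directed graph rooted at the leader, when the exogenous signal is known only to be bounded and uniformly continuous. Each agent knows its own model, which may be unstable and nonminimum phase but has no imaginary-axis zeros. No controller states are exchanged. First, we add an infinite-dimensional learning filter to any linear control laws that satisfy the agent-wise local small-gain condition. The asymptotic mean-square error is then at most a network-dependent constant times the power of the absolutely continuous part of the signal's spectrum, so it is zero for every signal with singular spectrum. For absolutely convergent trigonometric series, the error converges to zero pointwise. If each agent is stabilizable and is detectable from a local measurement, the design needs no information about the graph. Second, we prove a converse for disturbance-free single-output networks in which some agent has a right-half-plane zero. Unless the leader's spectrum is singular, agent-wise local linear time-invariant designs cannot make the error arbitrarily small, even with full knowledge of the leader.

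***Keywords*** — Heterogeneous multiagent systems; cooperative output regulation; unknown exosystem; internal model; singular spectrum

## 1. Introduction

In cooperative output regulation, agents with different dynamics must track a reference and reject disturbances generated by an exosystem, although only some of them observe the reference. For large networks, each agent should be able to design its controller without knowing the others. Existing approaches can be grouped by what they assume about the exosystem:

- The first group assumes a linear exosystem whose system matrix or minimal polynomial is known [2]–[6]. Here an *agent-wise local* small-gain condition permits independent design on graphs with loops [1], [3], [4].
- The second group assumes an exosystem with finitely many unknown parameters. These are estimated by observers that communicate [7] or by adaptive internal models [8], [9]. Unknown harmonic exosystems for a single plant are treated in [10], [11].
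- The third group allows the exosystem to differ from the model in the controller. Sarsilmaz and Yucelen [1] allow any signal $\omega$ for which $A_0\omega-\dot\omega$ is bounded, where $A_0$ is chosen by the designer. The error is then ultimately bounded, and it converges if this residual tends to zero. Single-plant results that regulate part of the signal appear in [12], [13]. An unknown leader input can also be dominated by discontinuous feedback when it is matched to the followers' inputs [14].

The formulation in [1] leads to two questions. Which signals can independently designed agents regulate *exactly*? How much must the agents know about those signals? Right-half-plane zeros make these questions difficult. An agent with such a zero must predict the signal it follows, while loops in the graph limit the gain of its predictor.

### 1.1 Contributions

The answers depend on the Lebesgue decomposition of the spectrum of $\omega$. We consider bounded, uniformly continuous signals and known agent models without imaginary-axis zeros.

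- Given linear control laws that satisfy the local condition of [1], we add to each a learning filter that uses no information about the exosystem. The mean-square error is bounded by a multiple of the absolutely continuous spectral power (Theorem 1). It vanishes for all almost periodic signals, and even for singular continuous signals, which contain no sinusoid.
- For absolutely convergent trigonometric series with unknown and possibly infinitely many frequencies, the error tends to zero pointwise (Theorem 2).
- For disturbance-free single-output networks with a right-half-plane zero, any absolutely continuous part imposes a positive error floor on all agent-wise local linear time-invariant designs (Theorem 3). In this setting, every leader that such designs could track arbitrarily well *with* a model is tracked with zero mean-square error *without* one.

To our knowledge, exact regulation of an unknown infinite spectrum has not previously been obtained for networks of nonminimum-phase agents, and the characterization by singular spectra is new. These are solvability results. The learning filter is infinite dimensional, and no convergence rate is claimed.

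Several tools are borrowed. Adapting a Youla parameter is established in adaptive regulation [15] and online control [16]. The update is the follow-the-leader rule of online optimization [17], and the frozen-time analysis is in the spirit of [18]. We also use the Rudin–Carleson theorem [19] and the Poisson integral argument of [20].

The difficulty specific to a network is that each agent learns from data produced by the other learners. We show that any scalar filter that nearly annihilates $\omega$ also nearly annihilates these data. Hence one filter serves as a benchmark for all agents.

### 1.2 Organization

Section 2 collects the preliminaries, and Section 3 states the problem. Section 4 gives the control law, its analysis, and the converse. Section 5 contains two examples, and Section 6 concludes. The Appendix proves an approximation lemma.

## 2. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\mathrm j=\sqrt{-1}$. A rational matrix is *stable* if it is proper and its poles have negative real parts. Signals are defined on $[0,\infty)$ and extended by zero. For a transfer matrix $X$, the zero-state response to $x$ is $Xx$, and $\|X\|_\infty$ is the $H_\infty$ norm. The Laplace transform of $q$ is $\hat q$. Let

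$$|x|_t\triangleq\Big(\frac1t\int_0^t\|x(\sigma)\|^2\,d\sigma\Big)^{1/2},\qquad \operatorname{rms}(x)\triangleq\limsup_{t\to\infty}|x|_t .$$

The symbol $\tilde O(\phi(t))$ means $O(\phi(t)\log^m t)$ for some fixed $m$. The letter $C$ denotes constants independent of time.

The followers are indexed by $\mathcal N=\{1,\dots,N\}$. The adjacency matrix $\mathcal A=[a_{ij}]$ is nonnegative with zero diagonal, and $a_{ij}>0$ when agent $i$ observes agent $j$. Let $d_i=\sum_j a_{ij}$. Let $k_i>0$ if agent $i$ observes the leader, and $k_i=0$ otherwise.

The next definition is Wiener's [21], taken along subsequences.

**Definition 1.** Let $\omega$ be bounded and uniformly continuous. A finite positive measure $\nu$ on $\mathbb R$ is a *spectral measure* of $\omega$ if, for some sequence $t_k\to\infty$,

$$\frac1{t_k}\int_0^{t_k}\omega^{\mathrm T}(\sigma+\tau)\,\omega(\sigma)\,d\sigma\to\int e^{\mathrm j\lambda\tau}\,d\nu(\lambda),\qquad\forall\tau\in\mathbb R.\tag{1}$$

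Let $\nu=\nu_{\rm ac}+\nu_{\rm s}$ be its decomposition into parts that are absolutely continuous and singular with respect to Lebesgue measure. Define

$$\kappa(\omega)\triangleq\sup_\nu\ \nu_{\rm ac}(\mathbb R)^{1/2},$$

where the supremum is over all spectral measures of $\omega$. We say that $\omega$ has *singular spectrum* if $\kappa(\omega)=0$.

By the Arzelà–Ascoli and Bochner theorems, every sequence $t_k\to\infty$ has a subsequence along which (1) holds, and $\nu$ is symmetric. For a stable scalar rational function $S$, expanding the convolutions and applying dominated convergence gives

$$|S\omega|_{t_k}^2\to\int|S(\mathrm j\lambda)|^2\,d\nu(\lambda).\tag{2}$$

Every almost periodic signal has singular spectrum. So does every bounded, uniformly continuous signal with $A_0\omega-\dot\omega\to0$ for *some* matrix $A_0\in\mathbb R^{n_0\times n_0}$. Indeed, $S\omega\to0$ for $S=\det(sI-A_0)/(s+1)^{n_0}$, so (2) shows that $\nu$ has finite support.

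The following lemma supplies an approximate internal model of the singular part of a measure. It is proved in the Appendix.

**Lemma 1.** *Let $\beta_0$ be a stable scalar real rational function without zeros on $\mathrm j\mathbb R$. Let $\mathcal O\subset\mathbb C$ be an open set containing $[0,1)$, and let $\nu$ be a finite positive symmetric measure. For every $\epsilon>0$, there is a strictly proper real rational $\hat q$, with no pole other than $-1$, such that $F=\beta_0\hat q$ satisfies*

$$F(s)\in\mathcal O\quad(\operatorname{Re}s\ge0),\qquad\int|1-F(\mathrm j\lambda)|^2\,d\nu\le\nu_{\rm ac}(\mathbb R)+\epsilon .$$

## 3. Problem Formulation

Agent $i\in\mathcal N$ has dynamics

$$\dot x_i=A_ix_i+B_iu_i+E_i\omega,\qquad y_i=C_ix_i+D_iu_i,\qquad e_i=y_i-y_0,\tag{3}$$

where $x_i\in\mathbb R^{n_i}$, $y_i\in\mathbb R^p$, and $y_0=R\omega$ is the reference. The matrices $E_i$ and $R$ are unknown. The agent measures the local virtual tracking error

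$$e_{\mathrm vi}=\frac1{d_i+k_i}\Big[\sum_ja_{ij}(y_i-y_j)+k_i(y_i-y_0)\Big]=e_i-\mu_i,\qquad\mu_i\triangleq\frac{\sum_ja_{ij}e_j}{d_i+k_i},\tag{4}$$

and a local output $y_{\mathrm mi}=C_{\mathrm mi}x_i$. State feedback corresponds to $C_{\mathrm mi}=I$, and relative output feedback to $C_{\mathrm mi}=0$. Consider the linear control law

$$u_i=K_{1i}y_{\mathrm mi}+K_{2i}z_i+v_{1i},\qquad\dot z_i=M_{1i}z_i+M_{2i}e_{\mathrm vi}+M_{3i}y_{\mathrm mi}+v_{2i},\tag{5}$$

where $v_i=[v_{1i}^{\mathrm T},v_{2i}^{\mathrm T}]^{\mathrm T}$ is an auxiliary input. It need not contain an internal model. The network with all $v_i=0$ is called the *baseline network*.

Substituting $e_{\mathrm vi}=e_i-\mu_i$ into (3) and (5) gives a *local loop* with inputs $\mu_i$, $v_i$, and $\omega$. Let $A_{\mathrm fi}$ be its system matrix. Let $g_i$ and $G_i$ be its transfer matrices from $\mu_i$ and $v_i$ to $e_i$. Note that $g_i$ is strictly proper.

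**Assumption 1.** The signal $\omega$ is bounded and uniformly continuous.

**Assumption 2.** There is a directed path from the leader to every follower.

Define $\mathcal F=\operatorname{diag}\big((d_i+k_i)^{-1}\big)$, $P=\mathcal F\mathcal A\otimes I_p$, and $\mathcal W=I-P$. The stacked errors satisfy $e_{\mathrm v}=\mathcal We$. Under Assumption 2, the spectral radius $\rho$ of $\mathcal F\mathcal A$ is less than one [1, Lemma 2], so $\mathcal W$ is nonsingular.

**Assumption 3.** For all $i\in\mathcal N$ and $s\in\mathrm j\mathbb R$,

$$\operatorname{rank}\begin{bmatrix}A_i-sI&B_i\\C_i&D_i\end{bmatrix}=n_i+p .$$

A point $s\in\mathbb C$ at which this rank is smaller is called a *zero* of agent $i$.

**Assumption 4.** For each $i\in\mathcal N$, $A_{\mathrm fi}$ is Hurwitz, and agent $i$ knows a number $\gamma_i\ge1$ with $\|g_i\|_\infty<\gamma_i$ and $\gamma_i\rho<1$.

Assumption 3 is the usual transmission zero condition, imposed at every frequency because the frequencies are unknown. A number $\gamma_i$ as in Assumption 4 exists exactly when $\|g_i\|_\infty\rho<1$, which is the local condition of [1, Theorems 2 and 5].

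**Remark 1.** Suppose $(A_i,B_i)$ is stabilizable and $(A_i,C_{\mathrm mi})$ is detectable. Take (5) to be an observer-based stabilizer with $M_{2i}=0$. Then $g_i=0$, and Assumption 4 holds with $\gamma_i=1$ on every graph satisfying Assumption 2. The design below then uses only the agent's own model.

**Definition 2.** For each $i$, find a causal law generating $v_i$ from $e_{\mathrm vi}$. It may depend only on the agent's own model, its law (5), and $\gamma_i$. For all initial states of (3) and (5) and every $\omega$ satisfying Assumption 1, the following must hold:

a) The solution exists for all time. The signals $x_i,z_i,u_i$ are $O(\log^2t)$, and they tend to zero if $\omega\equiv0$.

b) $\operatorname{rms}(e)\le c\,\kappa(\omega)$, with $c$ independent of $\omega$ and of the initial states.

c) $\lim_{t\to\infty}e(t)=0$ whenever

$$\omega(t)=\sum_ma_me^{\mathrm j\lambda_mt}+O(t^{-\delta}),\qquad\sum_m\|a_m\|<\infty,\tag{6}$$

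for some $\delta>0$ and distinct real frequencies $\lambda_m$.

Property a) allows slow growth because a strictly proper agent cannot follow a nondifferentiable reference exactly with a bounded input. Stronger bounds are proved below for smooth signals.

## 4. Solvability of the Problem

We first construct the control law and establish its properties for a single agent. We then analyze the network, and finally prove the converse.

### 4.1 Learning Control Law

The matrix $G_i(\mathrm j\lambda)$ has full row rank for every real $\lambda$. To see this, let $\bar e\in\mathbb C^p$. By Assumption 3, there are $x,u$ with $\mathrm j\lambda x=A_ix+B_iu$ and $C_ix+D_iu=\bar e$. These amplitudes solve the local loop with

$$z_i=0,\qquad v_{1i}=u-K_{1i}C_{\mathrm mi}x,\qquad v_{2i}=-M_{2i}\bar e-M_{3i}C_{\mathrm mi}x .$$

Hence the right inverse $G_i^+(s)=G_i^{\mathrm T}(-s)[G_i(s)G_i^{\mathrm T}(-s)]^{-1}$ has no poles on $\mathrm j\mathbb R$. Let $\pi_i$ be the least common denominator of its entries, and set

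$$\beta_i=\frac{\pi_i(s)}{(s+1)^{l_i}},\qquad G_i^\sharp=\beta_iG_i^+,\qquad l=\max_il_i .\tag{7}$$

Here $l_i$ is large enough that $\beta_i$ is strictly proper and $G_i^\sharp$ is proper. Both are stable, $\beta_i$ has no zeros on $\mathrm j\mathbb R$, and $G_iG_i^\sharp=\beta_iI_p$.

Let $\mathcal H$ be the Hilbert space of real scalar kernels with norm $\|q\|_{\mathcal H}^2=\int_0^\infty e^\tau q^2(\tau)\,d\tau$. Note that $\int|q|\le\|q\|_{\mathcal H}$. The control law is

$$v_i=G_i^\sharp r_i,\qquad w_i=\beta_ir_i-e_{\mathrm vi},\qquad r_i(t)=\int_0^tq_{i,t}(\tau)\,w_i(t-\tau)\,d\tau .\tag{8}$$

Thus $e_{\mathrm vi}=\beta_ir_i-w_i$ is the error made in predicting $w_i$. The kernel $q_{i,t}$ is restricted to the set $\mathcal K_i$, where

$$\begin{aligned}\mathcal C_i&=\{\zeta\in\mathbb C:\ |\zeta|\le1,\ \ |\zeta|+|1-\zeta|\,\|g_i\|_\infty\le\gamma_i\},\\\mathcal K_i&=\{q\in\mathcal H:\ \beta_i(s)\hat q(s)\in\mathcal C_i\text{ whenever }\operatorname{Re}s\ge0\}.\end{aligned}\tag{9}$$

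Both sets are closed and convex, and both contain zero. By Assumption 4, $\mathcal C_i$ contains $1$, and its interior contains $[0,1)$.

Agent $i$ updates its kernel with any period $h_i>0$; the agents need not agree on this period. Omitting the index $i$ from the losses, define for $k\ge1$

$$L_k(q)=\int_{(k-1)h_i}^{kh_i}\big\|\big((1-\beta_i\hat q)w_i\big)(t)\big\|^2\,dt\tag{10}$$

if $\sup_{t<kh_i}\|w_i(t)\|\le\log(k+2)$. Otherwise, the interval is discarded and $L_k\equiv0$. Let $q^0=0$ and

$$f_k(q)=L_k(q)+\frac{1+L_k(0)}{\log(k+2)}\|q\|_{\mathcal H}^2,\qquad J_n=\sum_{k=1}^nf_k,\qquad q^n=\arg\min_{q\in\mathcal K_i}J_n(q).\tag{11}$$

The minimizer exists and is unique by strong convexity. Finally, set $q_{i,t}=q^n$ for $t\in[nh_i,(n+1)h_i)$.

**Lemma 2.** *For every locally bounded $w_i$,*

$$\|q^n\|_{\mathcal H}^2\le\log(n+2),\qquad\|q^n-q^{n-1}\|_{\mathcal H}=\tilde O(1/n),\qquad\sum_{k=1}^nL_k(q^{k-1})\le J_n(q^n)+\tilde O(1).$$

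*The constants do not depend on $w_i$.*

*Proof.* The inequality $J_n(q^n)\le J_n(0)$ gives

$$\frac{\|q^n\|_{\mathcal H}^2}{\log(n+2)}\sum_{k\le n}(1+L_k(0))\le\sum_{k\le n}L_k(0),$$

which proves the first bound.

By the discarding rule, $f_n$ has Lipschitz constant $\Lambda_n=C\log^{5/2}(n+2)$ on the ball $\|q\|_{\mathcal H}^2\le\log(n+2)$. Strong convexity of $J_n$ and optimality of $q^{n-1}$ for $J_{n-1}$ give

$$\frac{n\|q^n-q^{n-1}\|_{\mathcal H}^2}{\log(n+2)}\le J_n(q^{n-1})-J_n(q^n)\le f_n(q^{n-1})-f_n(q^n)\le\Lambda_n\|q^n-q^{n-1}\|_{\mathcal H}.$$

This proves the second bound. It also shows that $f_n(q^{n-1})-f_n(q^n)=\tilde O(1/n)$.

Finally, $J_n(q^n)\ge J_{n-1}(q^{n-1})+f_n(q^n)$, so $\sum_{k\le n}f_k(q^k)\le J_n(q^n)$ by induction. Since $L_k\le f_k$, the third bound follows. ∎

### 4.2 Regulation in Mean Square

Stack the signals, and let

$$g=\operatorname{diag}(g_i),\qquad\beta=\operatorname{diag}(\beta_iI_p),\qquad\Psi=(I-g)P(I-gP)^{-1}.$$

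Let $e^0$ be the error of the baseline network with the same $\omega$ and initial states, and let $w^0=-\mathcal We^0$.

**Lemma 3.** *Under Assumptions 2–4, the baseline network is exponentially stable, and*

$$w=w^0+\Psi\beta r.\tag{12}$$

*There is $\Gamma<\infty$ such that, for every $Z=\operatorname{diag}(\zeta_iI_p)$ with $\zeta_i\in\mathcal C_i$,*

$$\|(I-\Psi(s)Z)^{-1}\|\le\Gamma,\qquad\operatorname{Re}s\ge0 .\tag{13}$$

*Proof.* Let $\gamma=\max_i\gamma_i$, and let $T=\operatorname{diag}(T_i)$ with $\|T_i\|\le\gamma$. The norms of the blocks of $(TP)^k$ are bounded by the entries of $(\gamma\mathcal F\mathcal A)^k$. Since $\gamma\rho<1$, the Neumann series gives

$$\|(I-TP)^{-1}\|\le\Gamma_0\triangleq\|(I-\gamma\mathcal F\mathcal A)^{-1}\| .$$

The characteristic polynomial of the baseline network is $\det(I-g(s)P)\prod_i\det(sI-A_{\mathrm fi})$. Taking $T=g(s)$ shows that it has no roots with $\operatorname{Re}s\ge0$.

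By superposition, $e=e^0+(I-gP)^{-1}\beta r$. Substituting this into $w=\beta r-\mathcal We$ gives (12).

Now take $T=Z+(I-Z)g(s)$, whose blocks have norm at most $\gamma$ by (9). The matrix inversion lemma gives

$$(I-\Psi Z)^{-1}=I+(I-g)P(I-TP)^{-1}Z .$$

Thus (13) holds with $\Gamma=1+(1+\gamma)\|P\|\Gamma_0$. ∎

By Lemma 3, $w^0$ equals $H\omega$ plus an exponentially decaying term, for a stable rational matrix $H$.

Next we compare the network with the time-invariant network obtained by freezing all kernels at time $t$. Define

$$Q_t=\operatorname{diag}(\hat q_{i,t}I_p),\qquad F_t=\beta Q_t,\qquad\Phi_t=(I-\Psi\beta Q_t)^{-1},\qquad\mathcal I_t=[t,t+\sqrt t\,].$$

Call a family $X_t$ of causal convolution operators *short* if its impulse responses $\chi_t$, regarded as measures, satisfy

$$\int e^{\tau/\log t}\,\|d\chi_t(\tau)\|=\tilde O(1).$$

Sums and products of short families are short. A fixed stable rational matrix is short, and so is $Q_t$ by Lemma 2.

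**Lemma 4.** *Under Assumptions 1–4, the closed loop has a unique locally bounded solution, $w(t)=O(\log^{3/4}t)$, and $\Phi_t$ is short. For every stable scalar rational $S$,*

$$Sw\simeq\Phi_tSw^0,\qquad r\simeq Q_t\Phi_tw^0,\qquad e_{\mathrm v}\simeq-(I-F_t)w\simeq-(I-F_t)\Phi_tw^0,\tag{14}$$

*where $\simeq$ means that the difference is $\tilde O(t^{-1/2})$ uniformly on $\mathcal I_t$.*

*Proof.* Between update times, (8) and (12) form a linear Volterra equation of the second kind with locally integrable kernels. Update times do not accumulate, so there is a unique locally bounded solution.

Fix $a\in(0,1/4]$ such that $\Psi\beta$ has no poles in $\operatorname{Re}s\ge-a$. In this half-plane, the Cauchy–Schwarz inequality bounds $|\hat q|$ and $|\hat q'|$ by $4\|q\|_{\mathcal H}$. By Lemma 2, $\Psi\beta Q_t$ is therefore Lipschitz there with constant $C\sqrt{\log t}$.

Let $\alpha_t=c_0/\sqrt{\log t}$ with $c_0>0$ small. For large $t$, (13) then gives $\|\Phi_t(s)\|\le2\Gamma$ on $\operatorname{Re}s\ge-2\alpha_t$. Hence $\Phi_t-I=\Phi_t\Psi\beta Q_t$ has $H_2$ norm at most $C\sqrt{\log t}$ on that half-plane. By the Paley–Wiener theorem, its impulse response $\varphi_t$ satisfies $\int e^{4\alpha_t\tau}\|\varphi_t\|^2d\tau\le C\log t$. The Cauchy–Schwarz inequality yields

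$$\int_0^\infty e^{\alpha_t\tau}\|\varphi_t(\tau)\|\,d\tau\le C\log^{3/4}t .\tag{15}$$

In particular, $\Phi_t$ is short.

Put $\Delta_t=r-Q_tw$. From (8) and (12),

$$w=\Phi_tw^0+\Phi_t\Psi\beta\Delta_t,\qquad r=Q_tw+\Delta_t,\qquad e_{\mathrm v}=-(I-F_t)w+\beta\Delta_t .\tag{16}$$

Let $\bar w(\sigma)=\sup_{\tau\le\sigma}\|w(\tau)\|$. Then

$$\|\Delta_t(\sigma)\|\le\max_i\|q_{i,\sigma}-q_{i,t}\|_{\mathcal H}\ \bar w(\sigma).$$

By Lemma 2, the maximum is $\tilde O(t^{-1/2})$ for $|\sigma-t|\le\sqrt t$, and $\tilde O(1)$ for all $\sigma\le2t$. The impulse response of a short family $X_t$ has total mass $\tilde O(1)$, and mass $\tilde O(e^{-\sqrt t/\log t})$ at lags beyond $\sqrt t$. Therefore

$$\|(X_t\Delta_t)(\sigma)\|\le\tilde O(t^{-1/2})\,\bar w(\sigma),\qquad\sigma\in\mathcal I_t .\tag{17}$$

Evaluate the first identity in (16) at time $t$. Since $w^0$ is bounded, (15) and (17) give

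$$\|w(t)\|\le C\log^{3/4}t+\tfrac12\bar w(t)$$

for all $t$ beyond some $t_0$. Thus $\bar w(t)\le\max\{\bar w(t_0),\,2C\log^{3/4}t\}$.

With this bound, (16) and (17) imply (14), because the scalar filter $S$ commutes with $\Phi_t$. ∎

**Lemma 5.** *Let $X_t$ be short with $\|X_t\|_\infty\le B$. Let $x$ be bounded, let $y$ be locally bounded, and suppose $y\simeq X_tx$. Then $|y|_t\le B|x|_t+o(1)$.*

*Proof.* Split $x$ at time $t$. The response to the earlier part is at most $\tilde O(1)e^{-(\sigma-t)/\log t}$ at time $\sigma\ge t$, so its $L_2(\mathcal I_t)$ norm is $\tilde O(1)$. By causality and Plancherel's theorem, the response to the later part has norm at most $B\|x\|_{L_2(\mathcal I_t)}=O(t^{1/4})$. Hence

$$\int_{\mathcal I_t}\|y\|^2\le B^2\int_{\mathcal I_t}\|x\|^2+\tilde O(t^{1/4}).$$

For a fixed large $t_0$, the interval $[t_0,t]$ is covered by $O(\sqrt t)$ consecutive windows of this form. Summing over them gives $\int_0^t\|y\|^2\le B^2\int_0^t\|x\|^2+\tilde O(t^{3/4})$. ∎

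**Theorem 1.** *Let Assumptions 1–4 hold. The control law (5), (8)–(11) satisfies properties a) and b) of Definition 2, with*

$$\operatorname{rms}(e)\le\|\mathcal W^{-1}\|\,\Gamma\,\|H\|_\infty\,\kappa(\omega).$$

*In particular, $\operatorname{rms}(e)=0$ whenever $\omega$ has singular spectrum. If $\omega$ has bounded continuous derivatives up to order $l$, then $x_i,z_i,u_i$ have finite rms values.*

*Proof.* The signals $x_i,z_i,u_i$ are outputs of an exponentially stable linear system driven by $\omega$ and $r$. By Lemmas 2 and 4, $r(t)=O(\log^{5/4}t)$. If $\omega\equiv0$, then $w^0$ decays exponentially, so $r(t)\to0$ by (14). This proves a).

For b), apply Lemma 5 to the first relation in (14). For every stable scalar rational $S$,

$$|Sw|_t\le\Gamma|Sw^0|_t+o(1)\le\Gamma\|H\|_\infty|S\omega|_t+o(1).\tag{18}$$

Taking $S=1$ gives $|w|_t=O(1)$. Fix an agent $i$, and let $n=\lfloor t/h_i\rfloor$. Then $\sum_{k\le n}L_k(0)=O(n)$, so the total penalty weight in (11) satisfies

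$$\sum_{k\le n}\frac{1+L_k(0)}{\log(k+2)}=o(n).$$

Since $w(t)=O(\log^{3/4}t)$, only finitely many intervals are discarded. The third relation in (14), evaluated at the left endpoint of each window, gives

$$\int_0^t\|e_{\mathrm vi}\|^2=\sum_{k\le n}L_k(q^{k-1})+\tilde O(\sqrt t).$$

Also, $\int_0^t\|(1-\beta_i\hat q_{i,t})w_i\|^2=\sum_{k\le n}L_k(q^n)+\tilde O(1)$, where the kernel frozen at time $t$ is applied to the whole past. By Lemma 2 and optimality of $q^n$, every fixed $q\in\mathcal K_i$ therefore satisfies

$$\max\big\{|e_{\mathrm vi}|_t^2,\ |(1-\beta_i\hat q_{i,t})w_i|_t^2\big\}\le\frac{J_n(q^n)}t+o(1)\le|(1-\beta_i\hat q)w_i|_t^2+o(1).\tag{19}$$

Choose $t_k\to\infty$ such that $|e|_{t_k}\to\operatorname{rms}(e)$ and (1) holds for some $\nu$. Apply Lemma 1 with $\beta_0=\prod_j\beta_j$ and $\mathcal O=\bigcap_j\operatorname{int}\mathcal C_j$. For the resulting $F$ and every $i$, the function $F/\beta_i$ is strictly proper with no pole other than $-1$. Hence it is the transform of a kernel in $\mathcal K_i$.

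The same filter $1-F$ can thus be used on the right side of (19) for all agents. Summing over $i$ and using (18) and (2), we obtain

$$\limsup_{k\to\infty}\ \max\big\{|e_{\mathrm v}|_{t_k},\ |(I-F_{t_k})w|_{t_k}\big\}\le\Gamma\|H\|_\infty\big(\nu_{\rm ac}(\mathbb R)+\epsilon\big)^{1/2}.\tag{20}$$

Since $e=\mathcal W^{-1}e_{\mathrm v}$ and $\epsilon$ is arbitrary, b) follows.

Finally, suppose $\omega$ has the stated derivatives. Up to an exponentially decaying term, $w^0=(s+1)^{-l}x$ with $x=H(1+d/dt)^l\omega$ bounded. By (7) and (9),

$$|\hat q_{i,t}(\mathrm j\lambda)|\le|\beta_i(\mathrm j\lambda)|^{-1}\le C|1+\mathrm j\lambda|^l .\tag{21}$$

Thus the short family $(s+1)^{-l}Q_t\Phi_t$ has uniformly bounded $H_\infty$ norm. Lemma 5 and (14) give $\operatorname{rms}(r)<\infty$, which proves the last claim. ∎

### 4.3 Pointwise Regulation

Mean-square convergence alone would permit increasingly rare bursts of error. For signals of the form (6), bursts are excluded because the current kernel fits the whole past.

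**Theorem 2.** *Let Assumptions 1–4 hold, and let $\omega$ have the form (6). Then the same control law gives $e(t)\to0$. Hence it solves the problem in Definition 2. If also $\sum_m|\lambda_m|^l\|a_m\|<\infty$, then $x_i,z_i,u_i$ are bounded.*

*Proof.* Relation (1) holds along every sequence with the singular measure that has mass $\|a_m\|^2$ at $\lambda_m$. The derivation of (20) therefore gives

$$|e_{\mathrm v}|_t\to0,\qquad|(I-F_t)w|_t\to0 .\tag{22}$$

The signal $w^0$ has the form (6) with coefficients $b_m=H(\mathrm j\lambda_m)a_m$. For any short family $X_t$,

$$(X_tw^0)(t)=\sum_mX_t(\mathrm j\lambda_m)\,b_m\,e^{\mathrm j\lambda_mt}+o(1),\tag{23}$$

because the remainder in (6) and the tail of the impulse response contribute $o(1)$. By (14), $e_{\mathrm v}(t)$ is given by (23) with $X_t=-(I-F_t)\Phi_t$. The terms are bounded by $2\Gamma\|b_m\|$. By dominated convergence, it suffices to show that each term tends to zero.

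Fix $m$, and write $\langle x\rangle_t=t^{-1}\int_0^tx(\sigma)e^{-\mathrm j\lambda_m\sigma}d\sigma$, so that $\|\langle x\rangle_t\|\le|x|_t$. If $X_t$ is short and $x$ is locally bounded and $\tilde O(1)$, then

$$\langle X_tx\rangle_t=X_t(\mathrm j\lambda_m)\langle x\rangle_t+o(1).\tag{24}$$

Indeed, by Fubini's theorem the difference is at most $t^{-1}\sup_{[0,t]}\|x\|\int\tau\|d\chi_t(\tau)\|=\tilde O(1/t)$.

From now on, evaluate all transfer matrices at $\mathrm j\lambda_m$. Applying (24) to $e_{\mathrm v}=\beta r-w$ and to (12), and using (22), we get

$$\beta\langle r\rangle_t=\langle w\rangle_t+o(1),\qquad\langle w\rangle_t=b_m+\Psi\beta\langle r\rangle_t+o(1).$$

The matrix $I-\Psi$ is invertible by (13) with $Z=I$. Hence $\langle w\rangle_t\to w_\star\triangleq(I-\Psi)^{-1}b_m$.

The second limit in (22), together with (24), now gives $(I-F_t)w_\star\to0$. Since

$$b_m=(I-\Psi F_t)w_\star-\Psi(I-F_t)w_\star,$$

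we have $\Phi_tb_m=w_\star-\Phi_t\Psi(I-F_t)w_\star\to w_\star$. Therefore $(I-F_t)\Phi_tb_m\to0$, as required.

For the last claim, (14), (21), and (23) give

$$\|r(t)\|\le C\sum_m|1+\mathrm j\lambda_m|^l\|a_m\|+o(1).\qquad∎$$

**Remark 2.** The statements about $e$ use $\omega$ only through $w^0=-\mathcal We^0$. They therefore extend to unbounded $\omega$ whenever the baseline error $e^0$ is bounded and uniformly continuous. One replaces $\omega$ by $e^0$ and $H$ by $-\mathcal W$. For example, ramps can be handled by an internal model in (5), leaving the remaining error to the learning filter.

**Remark 3.** Exact regulation tolerates model error. Suppose the true baseline network is exponentially stable, and write its transfer matrix from $r$ to $w$ as $\tilde\Psi\beta$. Suppose $\|\tilde\Psi-\Psi\|\le1/(2\Gamma)$ on $\mathrm j\mathbb R$. Then $I-\tilde\Psi$ is invertible there, and the maximum principle gives $\|(I-\tilde\Psi\beta Q_t)^{-1}\|_\infty\le2\Gamma$. These are the only uses of (13), so Theorems 1 and 2 hold with $2\Gamma$ in place of $\Gamma$ and with the true $H$.

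### 4.4 Necessity of Singular Spectrum for Linear Designs

We now ask what a linear design can achieve when the leader is completely known. In this subsection, $p=1$, $E_i=0$, and $\omega=y_0$. The next definition expresses independent design without prescribing a stability test.

**Definition 3.** Let $0<\bar\rho\le1$. A law (5) with $v_i=0$, of any finite order, is *$\bar\rho$-local* if every network of copies of agent $i$ with this law is exponentially stable whenever its graph satisfies Assumption 2 and $\rho<\bar\rho$.

Thus a $1$-local law is stabilizing on every graph satisfying Assumption 2.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\rho<\bar\rho\le1$, and let every agent use a $\bar\rho$-local law. Let $\nu$ be a spectral measure of $y_0$, and let $\operatorname{Re}s_0>0$.*

*a) If $s_0$ is a zero of agent $i$ and $\nu_{\rm ac}\ne0$, then $\operatorname{rms}(e_i)\ge c_1>0$. The constant $c_1$ depends only on $\nu$, $s_0$, $\bar\rho$, and the graph.*

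*b) Suppose $\bar\rho=1$ and $s_0$ is a zero of every agent. Then every follower $i$ at directed distance $n$ from the leader satisfies*

$$\operatorname{rms}(e_i)^2\ge\nu_{\rm ac}(\mathbb R)-\eta_n,$$

*where $\eta_n\to0$ depends only on $\nu$ and $s_0$.*

*Proof.* We first show that $\|g_j\|_\infty\le1/\bar\rho$ for every $j$. The network with one follower shows that $A_{\mathrm fj}$ is Hurwitz.

Suppose the bound fails. Since $g_j$ is strictly proper, it is nonconstant. By the open mapping theorem, there is $s_1$ with $\operatorname{Re}s_1>0$ such that $|g_j(s_1)|>1/\bar\rho$ and $\arg g_j(s_1)\in2\pi\mathbb Q$. Choose $N'\ge2$ with $g_j(s_1)^{N'}>0$.

Form a directed ring of $N'$ copies of the agent with unit weights. Connect one copy to the leader with weight $g_j(s_1)^{N'}-1>0$. This ring has spectral radius $1/|g_j(s_1)|<\bar\rho$, but $\det(I-g_j(s_1)\mathcal F\mathcal A)=0$. It is unstable, contradicting Definition 3.

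As in Lemma 3, the given network is therefore exponentially stable. Let $p_0=(I-P)\mathbf 1$, whose entries are $k_j/(d_j+k_j)$. Since $y_j=g_j(\mu_j+y_0)$ for zero initial states, the transfer vector from $y_0$ to $y$ is

$$Y=\sum_{k\ge0}(gP)^kg\,p_0,\qquad\|Y_i\|_\infty\le\bar Y_i\triangleq\big[(\bar\rho I-P)^{-1}p_0\big]_i .\tag{25}$$

By (2), $\operatorname{rms}(e_i)^2\ge\int|1-Y_i|^2d\nu$.

If $s_0$ is a zero of agent $j$, the matrix in Assumption 3 has a nonzero left null vector at $s_0$. Its last entry is nonzero, because stability of the local loop makes $(A_j,B_j)$ stabilizable. Thus $s_0x=A_jx+B_ju$ implies $C_jx+D_ju=0$. Hence $g_j(s_0)=0$.

Let $\mathfrak m$ be the Poisson probability measure on $\mathbb R$ that represents evaluation at $s_0$. It is equivalent to Lebesgue measure.

For a), choose $\epsilon>0$ and a set $\Omega$ with $\theta=\mathfrak m(\Omega)>0$ such that $\nu\ge\epsilon\,\mathfrak m$ on $\Omega$. Since $Y_i(s_0)=0$, subharmonicity and Jensen's inequality give

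$$0\le\int\log|1-Y_i|\,d\mathfrak m\le\frac\theta2\log\Big(\frac1{\theta\epsilon}\int|1-Y_i|^2d\nu\Big)+(1-\theta)\log(1+\bar Y_i).$$

Thus a) holds with $c_1^2=\theta\epsilon(1+\bar Y_i)^{-2(1-\theta)/\theta}$.

For b), (25) gives $\|Y_i\|_\infty\le1$. Every nonzero term of $Y_i$ contains at least $n$ factors $g_j$, so $Y_i$ vanishes to order at least $n$ at $s_0$. Let $b(s)=(s-s_0)/(s+\bar s_0)$. For every $\psi=\sum_{|k|<n}\psi_kb^k$, the product $Y_i\psi$ is bounded and analytic in the right half-plane and vanishes at $s_0$. Hence $\int Y_i\psi\,d\mathfrak m=0$.

Writing $d\nu_{\rm ac}=\phi\,d\mathfrak m$, we obtain

$$\int|1-Y_i|^2d\nu\ge\int(1-2\operatorname{Re}Y_i)\,\phi\,d\mathfrak m\ge\nu_{\rm ac}(\mathbb R)-2\|\phi-\psi\|_{L_1(\mathfrak m)} .$$

The map $b$ carries $\mathfrak m$ to normalized arc length on the unit circle, where trigonometric polynomials are dense in $L_1$. Therefore $\eta_n=2\inf_\psi\|\phi-\psi\|_{L_1(\mathfrak m)}\to0$. ∎

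**Corollary 1.** *Let Assumptions 1–3 and the conditions of Remark 1 hold, and let $\rho<\bar\rho\le1$. Suppose some agent has a zero in the open right half-plane and $y_0$ has a unique spectral measure. Then the infimum of $\operatorname{rms}(e)$ over $\bar\rho$-local laws is zero if and only if $y_0$ has singular spectrum.*

*Proof.* Necessity is Theorem 3a). For sufficiency, use the baseline of Remark 1 and fix $\hat q_i=F/\beta_i$ in (8), with $F$ as in the proof of Theorem 1. The result is a finite-order law of the form (5).

Its local loop is stable because all its blocks are stable and the transfer function from $r_i$ to $w_i$ in that loop is zero. Its transfer function from $\mu_i$ to $e_i$ is $F$, with $\|F\|_\infty\le1$. By the Neumann series argument of Lemma 3, the law is $1$-local, and hence $\bar\rho$-local.

Up to decaying terms, $e_{\mathrm v}=-(I-\Psi F)^{-1}(1-F)w^0$. Thus $\operatorname{rms}(e)\le C\sqrt\epsilon$, with $C$ independent of $\epsilon$. ∎

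**Remark 4.** The restriction comes from having to tolerate loops. If the spectral density of $y_0$ vanishes on an interval, Szegő's theorem [22] shows that $\int|1-\beta_i\hat q|^2d\nu$ can be made arbitrarily small by an unconstrained $q$. An isolated agent can thus track such a leader arbitrarily well. Under the hypotheses of Theorem 3a), it cannot do so with a $\bar\rho$-local law.

## 5. Illustrative Examples

Both examples are analytical.

### 5.1 Example 1

Consider the five-agent network of [1, Example 1]. Its disturbance contains a ramp, and for $t\ge200$ its leader satisfies

$$\dot y_0=-y_0^3+14+\sin\big(0.05(t-200)\big).$$

The distributed integrators given there satisfy the local condition and yield an ultimately bounded error. We take them as the baseline.

Assumption 3 holds. The zeros of agents 1, 4, and 5 are the roots of $0.1s^2+1.1s+1.98$, which are negative, and agents 2 and 3 have no zeros.

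The leader enters the invariant interval $[2,3]$, where its dynamics are contracting. It therefore converges exponentially to a smooth periodic solution. By the proof of [1, Theorem 1], $e^0$ is the output of a stable, strictly proper system driven by the bounded signal $\dot\omega$. Hence $e^0$ is bounded, Lipschitz, and of the form (6).

By Theorem 2 and Remark 2, adding the learning filter gives $e(t)\to0$. No agent needs the nonlinearity or the period of the leader.

### 5.2 Example 2

Consider any number of disturbance-free agents with state feedback and

$$A_i=\begin{bmatrix}0&1\\0&2\end{bmatrix},\quad B_i=\begin{bmatrix}0\\1\end{bmatrix},\quad C_i=\begin{bmatrix}-1&1\end{bmatrix},\quad D_i=0 .$$

Each agent has a pole at $2$ and a zero at $1$. The gain $K_{1i}=[-1\ \ {-4}]$ gives $g_i=0$ and $G_i=(s-1)/(s+1)^2$. We may take $\beta_i=G_i$, $G_i^\sharp=1$, and $\gamma_i=1$.

Let a path planner generate $y_0$ by linear interpolation of waypoints $\sigma_n\in\{-1,1\}$ at integer times. The spectral measure of $y_0$ is the periodic extension of that of $(\sigma_n)$, weighted by the squared Fourier transform of the triangular pulse.

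First let $\sigma_n$ be the Thue–Morse sequence, whose sign is the parity of the number of ones in the binary expansion of $n$. Its spectrum is singular and has no atoms [23]. The leader contains no sinusoid, yet Theorem 1 gives $\operatorname{rms}(e)=0$ on every graph satisfying Assumption 2.

Now let $\sigma_n$ be the Rudin–Shapiro sequence, which counts possibly overlapping blocks $11$ instead. Its spectrum is absolutely continuous [23], and $\kappa(y_0)^2=\operatorname{rms}(y_0)^2=2/3$. By Theorem 3b), under any $1$-local linear laws, a follower at distance $n$ has mean-square error at least $2/3-\eta_n$. Distant followers gain essentially nothing over holding their outputs at zero.

## 6. Conclusion

Under Assumptions 1–4, one learning law per agent regulates every signal with singular spectrum in mean square, without an exosystem model or an exchange of controller states. Convergence is pointwise for absolutely convergent trigonometric series. For disturbance-free single-output networks with a right-half-plane zero, singular spectrum is also necessary for agent-wise local linear time-invariant designs to reach arbitrarily small error.

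The converse does not cover multi-output agents or general nonlinear control laws. Convergence rates and finite-dimensional approximations of the learning filter also remain open.

## Appendix: Proof of Lemma 1

Let $\mathbb A$ be the algebra of functions analytic in the open right half-plane and continuous on its closure, including infinity. Polynomials in $1/(s+1)$ are uniformly dense in $\mathbb A$. We use Bishop's form of the Rudin–Carleson theorem [19], transferred from the disc:

*Let $\Sigma\subset\mathbb R$ be compact with Lebesgue measure zero. Let $\Theta$ be positive and continuous on $\mathrm j\mathbb R\cup\{\infty\}$. Every continuous $f$ on $\mathrm j\Sigma$ with $|f|<\Theta$ extends to some $h\in\mathbb A$ with $|h|<\Theta$ on $\mathrm j\mathbb R\cup\{\infty\}$.*

Fix $\eta\in(0,1)$, and let $\mathbb D$ be the open unit disc. Choose an open ellipse $\mathcal O_1\subset\mathcal O\cap\mathbb D$ that contains $[0,1-\eta]$ and is symmetric about the real axis. Let $\Upsilon:\mathbb D\to\mathcal O_1$ be a conformal bijection with $\Upsilon(0)=0$. By the Schwarz lemma, $|\Upsilon(\zeta)|\le|\zeta|$.

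Choose a compact Lebesgue-null set $\Sigma$ with $\nu_{\rm s}(\mathbb R\setminus\Sigma)\le\eta$. Choose a bounded open set $U\supset\Sigma$ with $\nu_{\rm ac}(U)\le\eta$. Let $\vartheta:\mathbb R\to[0,1]$ be continuous, equal to one on $\Sigma$, and zero outside $U$. With $\beta_\star=\beta_0/(s+1)$, apply the theorem to

$$\Theta(\mathrm j\lambda)=\frac{\vartheta(\lambda)}{|\beta_\star(\mathrm j\lambda)|}+\frac{\eta(1-\vartheta(\lambda))}{\|\beta_\star\|_\infty},\qquad f=\frac{\Upsilon^{-1}(1-\eta)}{\beta_\star}.$$

The extension $h$ satisfies $|\beta_\star h|<1$ on the boundary. By the maximum principle, $\beta_\star h$ maps the closed half-plane into a compact subset of $\mathbb D$. Since $\Upsilon(\zeta)/\zeta$ is analytic,

$$F_0\triangleq\Upsilon(\beta_\star h)=\beta_\star h_1\quad\text{for some }h_1\in\mathbb A .$$

The function $F_0$ takes values in a compact subset of $\mathcal O_1$. It equals $1-\eta$ on $\mathrm j\Sigma$, and $|F_0(\mathrm j\lambda)|\le\eta$ for $\lambda\notin U$. Since $|1-F_0|\le2$ everywhere,

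$$\int|1-F_0|^2d\nu\le\eta^2\nu(\mathbb R)+8\eta+(1+\eta)^2\nu_{\rm ac}(\mathbb R).$$

For small $\eta$, this is less than $\nu_{\rm ac}(\mathbb R)+\epsilon$. Replacing $h_1$ by a sufficiently close polynomial in $1/(s+1)$ preserves this inequality and keeps the values in $\mathcal O_1$. Call the resulting function $F_1$.

Finally, let $F(s)=\tfrac12\big(F_1(s)+\overline{F_1(\bar s)}\big)$, which has real coefficients. Its values lie in $\mathcal O_1$, because $\mathcal O_1$ is convex and symmetric. The integral does not increase, because $\nu$ is symmetric and the integrand is convex in $F$. Thus $\hat q=F/\beta_0$ has the required properties. ∎
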